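# Coupled tensor models with an overestimated rank: which classes survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the coupled factorization of the 3D marginals of a probability mass function (PMF) is studied when the fitted rank $R+s$ exceeds the true rank $R$. For every coupling, $s$ extra classes can displace $2s$ true classes and change the PMF without changing any marginal. For Cartesian and full couplings, it is shown that nothing worse happens generically: up to ranks quadratic in the size of the model, every exact fit contains at least $R-2s$ true classes with their exact weights. When one group of variables is large, the largest rank with this property is determined exactly. Sparse balanced and random couplings behave in the opposite way. A bounded number of extra classes, two in the random case, can displace every class and drive the total variation error to one. The positive results rest on a new theorem on non-minimal decompositions of generic order-3 tensors, valid far beyond Kruskal's range.

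## 1. Introduction

The Canonical Polyadic Decomposition (CPD) of a tensor is unique under mild conditions [4], and this is what makes its terms interpretable. The classical uniqueness theorems compare decompositions with the same number of terms. In practice this number is unknown, and it is often chosen too large on purpose. When a whole tensor is fitted, the extra terms may spoil the factors, but an exact fit still returns the right tensor.

This safeguard disappears when a PMF is estimated from its 3D marginals. Kargas, Sidiropoulos and Fu [3] fit all these marginals with common factors. The PCTF3D method of Flores, Usevich and Brie [1] fits only a subset of them, called a *coupling*. In both cases the PMF is rebuilt from the factors. Uniqueness at the true rank is studied in [2], where balanced couplings perform best in experiments and an identifiability bound is proved for Cartesian couplings.

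The aim of this paper is to find what remains of uniqueness when the rank is overestimated by $s$. The answer depends on the coupling, and it does not favor balance. A very unbalanced Cartesian coupling loses at most $2s$ classes, which is optimal. With many variables, a balanced coupling of the same size can lose them all.

Section 2 recalls the tools and the earlier work. Section 3 states the problem and exhibits the unavoidable loss of $2s$ classes. The key result on order-3 tensors is proved in Section 4. It is applied to Cartesian and full couplings in Section 5, which also gives the exact rank threshold. Finally, Section 6 treats random and balanced couplings.

### Notations

The set $\{1,\dots,M\}$ is written $[M]$, and $\otimes$ is the outer product. The total variation distance is $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. A property of complex parameters is *generic* if it holds outside a proper algebraic subset. Rank-one matrices and tensors are nonzero.

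## 2. Background: minimal and non-minimal CP decompositions

### 2.1. Recoverability

Let $X$ be the set of complex rank-one tensors of size $N_1\times N_2\times N_3$. It is a smooth irreducible variety of dimension $D=N_1+N_2+N_3-2$. Its tangent space at $a\otimes b\otimes c$ is
$$\mathbb C^{N_1}\otimes b\otimes c+a\otimes\mathbb C^{N_2}\otimes c+a\otimes b\otimes\mathbb C^{N_3}.$$
For $x=(x_1,\dots,x_t)\in X^t$, let $\Sigma(x)$ be the sum of the $t$ tangent spaces. The rank $t$ is *recoverable* in this size if $\dim\Sigma(x)=tD$ for some $x$, hence for generic $x$. This is the Jacobian test of [2].

Recoverability passes to smaller ranks. It also passes to larger sizes. Indeed, it forces the $b_r\otimes c_r$ to be independent, so one more coordinate in the first mode adds $t$ independent tangent directions, and likewise in the other modes.

**Theorem 2.1** (Lickteig [5]). *For $n\ne3$, every rank $t\le n^3/(3n-2)$ is recoverable in size $n\times n\times n$.*

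Thus every $t\le n^2/3$ is recoverable in this size. For $n=3$, this is seen on the terms $e_r\otimes e_r\otimes e_r$.

### 2.2. Uniqueness and extra terms

Generic uniqueness of minimal decompositions is known up to quadratic ranks [6–9]. For instance, it holds if $3\le N_1\le N_2\le R\le N_3$ and $R\le(N_1-1)(N_2-1)$ [6, Corollary 1.7].

Less is known about longer decompositions. Partial uniqueness under overfactoring is a familiar phenomenon in chemometrics [11], and it has a counterpart in factor analysis [12]. Non-redundant decompositions with one extra term are constructed in [13].

The closest results are those of Lovitz and Petrov [10, Section 7.2], who give conditions under which a longer decomposition must share terms with a given one. Their conditions are deterministic and of Kruskal type, so they confine $R$ to the order of $N_1+N_2+N_3$. We borrow their approach of cutting an identity between two decompositions into blocks, which is also used for nonnegative tensors in [14].

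We also need their splitting theorem. A finite multiset of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in $0$.

**Theorem 2.2** ([10, Theorem 6]). *Let $\mathcal E$ be a connected multiset of rank-one matrices $a_ib_i^{\mathsf T}$. Let $d_1$ and $d_2$ be the dimensions of the spans of the $a_i$ and of the $b_i$. Then $\dim\operatorname{span}\mathcal E\ge d_1+d_2-1$.*

## 3. Coupled CP decompositions with extra classes

### 3.1. Fits and stability

Consider $M$ variables, each taking $I\ge2$ values. A *model* $\theta$ consists of $R$ *classes* $(\lambda_r,a_r^{(1)},\dots,a_r^{(M)})$. The weights $\lambda_r$ are positive and sum to one, and the factors $a^{(m)}_r\in\mathbb R^I$ are probability vectors. The PMF and its 3D marginals are
$$\mathcal H(\theta)=\sum_{r=1}^R\lambda_r\,a_r^{(1)}\otimes\dots\otimes a_r^{(M)},\qquad \mathcal H^{(jk\ell)}(\theta)=\sum_{r=1}^R\lambda_r\,a_r^{(j)}\otimes a_r^{(k)}\otimes a_r^{(\ell)}.$$
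A *coupling* $\mathcal T$ is a set of $T$ triplets covering $[M]$. It is *full* if it contains all triplets.

**Definition 3.1.** An *$s$-fit* of $\theta$ is a model $\theta'$ with at most $R+s$ classes that has the same marginals as $\theta$ on every triplet of $\mathcal T$. A class of $\theta$ is *lost* if no class of $\theta'$ has the same weight and the same factors. The model $\theta$ is *$s$-stable* if no $s$-fit loses more than $2s$ classes. We set
$$\mathrm{Err}_s(\theta)=\sup\{\mathrm{TV}(\mathcal H(\theta),\mathcal H(\theta')):\ \theta'\text{ is an $s$-fit of }\theta\}.$$

With exact marginals, the $s$-fits are the global minimizers of the PCTF3D criterion at rank $R+s$. For a model with distinct classes, $0$-stability is uniqueness, and
$$\theta\text{ is $s$-stable}\quad\Longrightarrow\quad \mathrm{Err}_s(\theta)\le\Lambda_{2s},\tag{1}$$
where $\Lambda_{2s}$ is the sum of the $2s$ largest weights. Indeed, the common classes cancel in $\mathcal H(\theta)-\mathcal H(\theta')$.

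For lower bounds, call $\theta$ *$\eta$-separated*, with $0<\eta<1$, if all entries of its factors are at least $\eta$ and $\mathrm{TV}(a_r^{(m)},a_{r'}^{(m)})\ge\eta$ for all $m$ and $r\ne r'$.

**Lemma 3.2.** *Let $\theta'$ be an $s$-fit of $\theta$. Remove some common classes, and let $\Lambda$ be the remaining weight on each side. Suppose that each remaining class of $\theta$ and each remaining class of $\theta'$ have factors at distance at least $\gamma$ on at least $p$ variables. Then*
$$\mathrm{TV}(\mathcal H(\theta),\mathcal H(\theta'))\ge\Lambda-R(R+s)(1-\gamma^2)^{p/2}.$$

*Proof.* Let $F=\sum\lambda_rP_r$ and $F'=\sum\lambda'_iP'_i$ be the remaining parts, where $P_r,P'_i$ are product PMFs. The distance is $\Lambda$ minus the sum of the entries of $\min(F,F')$. Entrywise, $\min(F,F')\le\sqrt{FF'}\le\sum_{r,i}\sqrt{P_rP'_i}$. The sum of the entries of $\sqrt{P_rP'_i}$ factorizes over the variables. By the Cauchy–Schwarz inequality, each factor satisfies $\sum_k\sqrt{a_ka'_k}\le(1-\mathrm{TV}(a,a')^2)^{1/2}$. ∎

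### 3.2. A loss that no coupling can avoid

The number $2s$ in Definition 3.1 cannot be lowered. The mechanism is the classical non-identifiability of binomial mixtures with few trials [15].

**Proposition 3.3.** *Let $\theta$ be $\eta$-separated and $2\le 2s\le R$. For every coupling, some $s$-fit loses the $2s$ heaviest classes, and*
$$\mathrm{Err}_s(\theta)\ge\Lambda_{2s}-R(R+s)e^{-cM},$$
*where $c>0$ depends only on $\eta$ and the weights. Moreover, $\mathrm{Err}_1(\theta)>0$ whenever $M\ge4$.*

*Proof.* We replace classes 1 and 2 by three classes. Put $a^{(m)}(u)=(1-u)a_1^{(m)}+ua_2^{(m)}$ and $u_3=\eta/2$, and consider the equations
$$w_1u_1^k+w_2u_2^k+\varepsilon u_3^k=\lambda_10^k+\lambda_2,\qquad k=0,1,2,3,$$
with $0^0=1$. For $\varepsilon=0$, they hold at $(w_1,w_2,u_1,u_2)=(\lambda_1,\lambda_2,0,1)$. The Jacobian at this point is a confluent Vandermonde matrix up to column scaling, so it is invertible. For small $\varepsilon>0$ there is therefore a solution with $w_1,w_2>0$ and $|u_1|,|u_2-1|<\eta/2$.

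Give the weights $w_1,w_2,\varepsilon$ to the classes with factors $a^{(m)}(u_1)$, $a^{(m)}(u_2)$, $a^{(m)}(u_3)$. These factors are probability vectors. No 3D marginal changes, since the marginals of a class are cubic in $u$.

The difference between the old and new measures on the $u$-line is nonzero and annihilates all cubics. Hence $0,1,u_1,u_2,u_3$ are five distinct points. On every variable, the $i$-th new class is thus at distance at least $\eta\min(|u_i|,|1-u_i|)>0$ from classes 1 and 2. It is at distance at least $\eta/2$ from the other true classes. Repeat the construction on $s$ disjoint pairs and apply Lemma 3.2.

Finally, a nonzero signed measure on five points cannot annihilate all quartics. So the replacement of a single pair changes every 4D marginal. ∎

## 4. Overfactoring a generic tensor: key results

In this section, $2\le N_1\le N_2\le N_3$ and $x_r=a_r\otimes b_r\otimes c_r$. For $0\le q\le N_1-2$, define
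$$\Phi(q)=\max\{(N_1-q-1)(N_2-q-1),\ N_1+N_2-q-2\}.$$

### 4.1. The main result for order-3 tensors

**Theorem 4.1.** *Let $s\ge0$, and assume one of the following:*

* *(a) $N_3\ge R$, and $q=s$;*
* *(b) the rank $R$ is recoverable in size $N_1\times N_2\times n$ for some $n<N_3$, and $q=\lfloor sD/(N_3-n)\rfloor$.*

*Suppose that $q\le N_1-2$ and $R\le\Phi(q)$. Then, for generic $x\in X^R$, every identity*
$$x_1+\dots+x_R=y_1+\dots+y_{R'},\qquad y_i\in X,\quad R'\le R+s,\tag{2}$$
*has at least $R-2s$ of the $x_r$ among the $y_i$.*

No genericity is assumed for the $y_i$. The following explicit form covers cubic tensors.

**Corollary 4.2.** *Let $N=N_1$. The conclusion of Theorem 4.1 holds if $\lceil\sqrt{3R}\,\rceil<N$ and*
$$3sN\le\big(N-\lceil\sqrt{3R}\,\rceil\big)\big(N-\lceil\sqrt R\,\rceil\big).\tag{3}$$
*In particular, it holds if $1\le s<N/8$ and $R\le(N-8s)^2/3$.*

*Proof.* Put $n=\lceil\sqrt{3R}\,\rceil$ and $n_0=\lceil\sqrt R\,\rceil$. By Theorem 2.1, case (b) applies with this $n$. For $s\ge1$,
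$$q<\frac{3sN_3}{N_3-n}\le\frac{3sN}{N-n}\le N-n_0,$$
and $q<N-n_0$ is clear for $s=0$. Thus $N-q-1\ge n_0$, so $\Phi(q)\ge n_0^2\ge R$. Under the last hypothesis, $N-n\ge8s$ and $n_0\le(N-8)/\sqrt3+1\le5N/8$, which gives (3). ∎

The proof of Theorem 4.1 combines a statement on rank-one matrices with a bound obtained from tangent spaces.

### 4.2. Connected sets of rank-one matrices

Write $G_r=a_rb_r^{\mathsf T}$. We say that the $G_r$ satisfy $U(q)$ if:

1. any $q+2$ or fewer of the $a_r$ are independent, and likewise for the $b_r$;
2. every combination $\sum\alpha_rG_r$ with at least $q+2$ nonzero coefficients has rank at least $q+2$.

The second condition is the condition $(U_{q+2})$ of Domanov and De Lathauwer [6]. Property $U(q)$ passes to subfamilies, and it implies that the $G_r$ are independent.

**Lemma 4.3.** *If $q\le N_1-2$ and $R\le\Phi(q)$, then generic $G_1,\dots,G_R$ satisfy $U(q)$.*

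This is a dimension count of the kind used in [6]. It is given in Appendix A.

The next lemma bounds $t$ even when $t$ is allowed to be much larger than $N_1+N_2$, a range where Theorem 2.2 alone gives no information.

**Lemma 4.4.** *Let $G_1,\dots,G_t$ satisfy $U(q)$. Suppose that they belong to a connected multiset $\mathcal E$ of rank-one matrices with $\dim\operatorname{span}\mathcal E\le t+q$. Then $t\le q+1$.*

*Proof.* Suppose that $t\ge q+2$. Complete the $G_r$ to a basis $\mathcal B\subset\mathcal E$ of the span, using at most $q$ *extra* elements. The *support* of $Y\in\mathcal E\setminus\mathcal B$ is the set of basis elements occurring in its expansion.

Start from $\mathcal B_0=\{G_1\}$. As long as $\mathcal B_i\ne\mathcal B$, connectedness provides some $Y_{i+1}$ whose support meets both $\mathcal B_i$ and its complement. Let $\mathcal B_{i+1}$ be the union of $\mathcal B_i$ and this support. The multiset $\mathcal E_i=\mathcal B_i\cup\{Y_1,\dots,Y_i\}$ is connected, because each step adds a minimal dependent set that meets the previous multiset.

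Let $\mathcal B_i$ contain $t_i$ of the $G_r$ and $q_i$ extra elements. Theorem 2.2, applied to $\mathcal E_i$, gives
$$d_1+d_2\le t_i+q_i+1.\tag{4}$$
If $t_i\le q+2$, then $d_1,d_2\ge t_i$, and so
$$t_i\le d_1,d_2\le q_i+1.\tag{5}$$
In particular, $t_i$ never equals $q+2$. Hence there is an index $i$ with $t_i\le q+1$ and $t_{i+1}\ge q+3$. Fix it.

Let $S$ and $S'$ index the $G_r$ in $\mathcal B_i$ and in $\mathcal B_{i+1}\setminus\mathcal B_i$. Write
$$Y_{i+1}=W+\sum_{r\in S'}\alpha_rG_r+W',$$
where $W\in\operatorname{span}\mathcal B_i$, the $\alpha_r$ are nonzero, and $W'$ is a combination of $q_{i+1}-q_i$ extra elements. We claim that there are coefficients $(\alpha_r)_{r\in S}$, at most one of them zero, such that
$$\operatorname{rank}\Big(W-\sum_{r\in S}\alpha_rG_r\Big)\le q_i.$$

If $\min(d_1,d_2)\le q_i$, any coefficients will do. Otherwise (4) and (5) force $d_1=d_2=t_i=q_i+1$. In the bases $(a_r)_{r\in S}$ and $(b_r)_{r\in S}$, the matrix then has the form $\widetilde W-\operatorname{diag}(\alpha)$ and has order $q_i+1$. Choose all coefficients but one to be nonzero and to make the corresponding principal minor nonzero. Choose the last one to cancel the determinant. This proves the claim.

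Now the matrix
$$\sum_{r\in S\cup S'}\alpha_rG_r=Y_{i+1}-W'-\Big(W-\sum_{r\in S}\alpha_rG_r\Big)$$
has rank at most $1+q_{i+1}\le q+1$. It has at least $t_{i+1}-1\ge q+2$ nonzero coefficients, which contradicts $U(q)$. ∎

### 4.3. A bound from tangent spaces

For $x\in X^t$, let $P(x)$ be the span of the matrices $a_rb_r^{\mathsf T}$.

**Lemma 4.5.** *Let the rank $t$ be recoverable in size $N_1\times N_2\times n$, with $h=N_3-n>0$, and fix $t'$. For generic $x\in X^t$, every $y\in X^{t'}$ with $\sum x_r=\sum y_i$ satisfies*
$$h(\dim L-t)\le(t'-t)D,\qquad\text{where } L=P(x)+P(y).\tag{6}$$

*Proof.* Let $\pi$ be the map that keeps the first $n$ slices in the third mode. For $x$ in a dense open set, $\pi(\Sigma(x))=\Sigma(\pi x)$ has dimension $t(D-h)$.

The pairs $(x,y)$ that satisfy $\sum x_r=\sum y_i$ and violate (6) form a locally closed set. If the lemma fails, an irreducible component $\Gamma$ of this set dominates $X^t$. By generic smoothness, $\Gamma$ has a smooth point $(x,y)$ at which the differential of $\Gamma\to X^t$ is onto, with $x$ in the open set above.

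Tangent vectors to $\Gamma$ satisfy $\sum\dot x_r=\sum\dot y_i$. As in the usual argument for decompositions of equal length [7], this gives $\Sigma(x)\subset\Sigma(y)$. It follows that $L\otimes\mathbb C^{N_3}\subset\Sigma(y)$.

Restrict $\pi$ to $\Sigma(y)$. Its image contains $\pi(\Sigma(x))$, and its kernel contains a copy of $L\otimes\mathbb C^h$. Therefore
$$t'D\ge\dim\Sigma(y)\ge t(D-h)+h\dim L.$$
This is (6), a contradiction. ∎

### 4.4. Proof of Theorem 4.1

Take $x$ generic, so that $U(q)$ holds and any $N_3$ or fewer of the $c_r$ are independent. In case (b), require also that Lemma 4.5 holds for every subfamily of $x$ and every $t'\le R+s$.

Given (2), partition the terms $x_r$ and $-y_i$ into minimal zero-sum blocks. Say that a block contains $t$ of the $x_r$ and $t+e$ of the $y_i$. The excesses $e$ add up to at most $s$. Blocks with $t=0$ have $e>0$. For a block with $t\ge1$, let $L=P(x)+P(y)$ be formed from its terms only. Then $\dim L\ge t$.

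If the $c_r$ of a block are independent, contracting its identity with a dual family gives $P(x)\subset P(y)$. In that case
$$\dim L\le t+e.\tag{7}$$
By (7) in case (a), and by (6) in case (b), every block has $e\ge0$. Hence every block has $e\le s$, and the same inequalities give $\dim L\le t+q$.

The rank-one matrices formed by the first two factors of the terms of a block are connected. Otherwise their span would split as $L'\oplus L''$. The two partial sums would lie in $L'\otimes\mathbb C^{N_3}$ and $L''\otimes\mathbb C^{N_3}$, so both would vanish, contradicting minimality.

Lemma 4.4 now gives $t\le q+1<N_1$. The factors of the $t$ true terms are therefore independent in all three modes. Thus (7) holds in both cases, and Theorem 2.2 yields $t+e\ge2t-1$, that is, $t\le e+1$.

A block with $e=0$ is consequently an equality $x_r=y_i$. Every other block has $t\le2e$, so these blocks together contain at most $2s$ of the $x_r$. ∎

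## 5. Stability of Cartesian couplings

### 5.1. Reduction to one tensor

Partition $[M]$ into groups $\mathcal M_1,\mathcal M_2,\mathcal M_3$ of sizes $1\le M_1\le M_2\le M_3$. The *Cartesian coupling* consists of the triplets with one variable in each group. Put $N_i=M_i(I-1)+1$.

Let $u_r$ stack the first $I-1$ entries of the factors of class $r$ in $\mathcal M_1$, and define $v_r$ and $w_r$ likewise for the other two groups. Set
$$x_r=\lambda_r\binom1{u_r}\otimes\binom1{v_r}\otimes\binom1{w_r}\in X.$$
A probability vector is an injective linear function of the constant $1$ and its first $I-1$ entries. Hence two models have the same marginals if and only if they have the same sum $\sum x_r$. This reduction is due to [2, Section 8]. Note that $x_r$ determines class $r$, including its weight.

### 5.2. The main results

**Theorem 5.1.** *Consider a Cartesian coupling with $N_3\ge R>2s$. Almost every model with $R$ classes is $s$-stable if and only if $s\le N_1-2$ and*
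$$R\le\max\{(N_1-s-1)(N_2-s-1),\ N_1+N_2-s-2\}.\tag{8}$$

For $s=0$, one recovers the classical bound of Section 2.2. Beyond the threshold, the loss jumps from $2s$ to $R$.

**Proposition 5.2.** *Consider any Cartesian coupling, and let $R>2s$. If $s\ge N_1-1$ or (8) fails, there is a nonempty open set of models each of which has an $s$-fit losing all $R$ classes.*

The proof of this proposition is postponed to Section 5.4. Without the assumption $N_3\ge R$, stability still holds up to quadratic ranks.

**Theorem 5.3.** *Let $\mathcal T$ contain a Cartesian coupling, and let $N=N_1$. Under the hypotheses of Corollary 4.2, almost every model is $s$-stable. In particular, this holds if $1\le s<N/8$ and*
$$R\le\frac{(N-8s)^2}{3}.$$
*For an even partition and for the full coupling, one may take $N=\lfloor M/3\rfloor(I-1)+1$.*

*Proof of Theorems 5.1 and 5.3.* The parameters $(\lambda_r,u_r,v_r,w_r)$ are coordinates on a dense open subset of $X$. So the real parameters for which the conclusion of Theorem 4.1 fails form a null set. This set is invariant under a common scaling of the weights, so it is also null within $\sum\lambda_r=1$.

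Theorem 4.1(a) and Corollary 4.2 now give stability for the Cartesian coupling. Adding triplets can only remove fits. The necessity in Theorem 5.1 is Proposition 5.2. ∎

In case (a), only conditions on the factors were used, so the weights may be fixed arbitrarily.

### 5.3. Even and very uneven partitions

Suppose first that $N_1=N_2=N_3=N$. Counting parameters bounds the identifiable rank by $N^3/(3N-2)$. For $s=o(N)$, Theorem 5.3 reaches a fraction $1-o(1)$ of this bound.

It also gives the right order for the number of extra classes that can be tolerated. Let $2N\le R\le(1-\varepsilon)N^2/3$, with $\varepsilon>0$ fixed and $N$ large. By (3), stability holds for all $s\le c(\varepsilon)N$, with $c(\varepsilon)>0$. By Proposition 5.2, it fails for $s=N-\lceil\sqrt R\,\rceil$.

At the other extreme, stability requires only a number of triplets linear in $M$.

**Corollary 5.4.** *Fix $I$, $\eta$, $s\ge1$, $R>2s$ and the weights. Take $M_1=M_2=k=\lceil(\sqrt R+s)/(I-1)\rceil$, so that $T\le k^2M$. For large $M$ and almost all $\eta$-separated factors,*
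$$\Lambda_{2s}-R(R+s)e^{-cM}\le\mathrm{Err}_s(\theta)\le\Lambda_{2s}.$$

*Proof.* We have $N_1-s-1=N_2-s-1\ge\sqrt R$. Combine Theorem 5.1, (1) and Proposition 3.3. ∎

By Proposition 3.3, no coupling has a smaller limiting error. Moreover, the parameter count of [2, Section 6] shows that recoverability alone requires $T\ge(R-1)M/((I-1)(I+2))$. The ratio of $k^2M$ to this bound tends to $(I+2)/(I-1)$ as $R$ grows.

### 5.4. Proof of Proposition 5.2

Assume first that $s\le N_1-2$ and $R>\Phi(s)$. Put $\rho=s+1$ and $\nu_i=N_i-\rho$. Then $R>\nu_1\nu_2$ and $R\ge\nu_1+\nu_2+\rho$.

*Step 1: a real combination of rank $\rho$ with full support.* Choose generic real matrices $\bar A$ and $\bar B$ of sizes $\nu_1\times R$ and $\nu_2\times R$, with columns $\bar a_r$ and $\bar b_r$. Any $\nu_1\nu_2$ of the matrices $\bar a_r\bar b_r^{\mathsf T}$ form a basis. So $\sum\alpha_r\bar a_r\bar b_r^{\mathsf T}=0$ for some real $\alpha$ with no zero entry.

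The row spaces $K_1,K_2$ of $\bar A,\bar B$ are orthogonal for the nondegenerate form $\langle f,g\rangle=\sum\alpha_rf_rg_r$. This form induces a perfect pairing between $K_2^\perp/K_1$ and $K_1^\perp/K_2$, which have dimension $R-\nu_1-\nu_2\ge\rho$. Choose $f^1,\dots,f^\rho\in K_2^\perp$ and $g^1,\dots,g^\rho\in K_1^\perp$ with $\langle f^i,g^j\rangle=\delta_{ij}$, and place them as rows above $\bar A$ and $\bar B$. The resulting columns $a_r,b_r$ satisfy
$$Z:=\sum_r\alpha_rG_r=\begin{pmatrix}\mathrm{Id}_\rho&0\\0&0\end{pmatrix}.$$

At this point, the derivative in $\alpha$ of the Schur complement of the leading block is $\dot\alpha\mapsto\sum\dot\alpha_r\bar a_r\bar b_r^{\mathsf T}$, which is onto. By the implicit function theorem, all nearby $(a_r,b_r)$ admit a nearby $\alpha$ for which $Z$ has rank $\rho$. This persistence is unaffected by changes of bases and rescalings.

*Step 2: normalization.* The matrices $Z$, $G_r$ and $Z-\rho\alpha_rG_r$ are nonzero. After generic changes of bases, so are their $(1,1)$ entries. Rescaling and renumbering, we may therefore assume
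$$a_r=\binom1{u_r},\quad b_r=\binom1{v_r},\quad Z_{11}=\sum_r\alpha_r=1,\quad\alpha_1>0,\quad\rho\alpha_1\ne1.\tag{9}$$

If instead $s\ge N_1-1$, take $\rho=N_1$, arbitrary $u_r,v_r$, and $\alpha_r=1/R$. Then $\operatorname{rank}Z\le\rho$, and (9) holds because $R>2s\ge N_1$. The rest of the proof covers both cases.

*Step 3: positivity.* Write
$$Z=\binom1u\binom1v^{\mathsf T}+\begin{pmatrix}0&0\\0&FF'^{\mathsf T}\end{pmatrix},$$
where $F$ and $F'$ have $\rho-1$ columns. By the singular value decomposition, they can be chosen locally bounded. Let $\xi_1,\dots,\xi_\rho\in\mathbb R^{\rho-1}$ be the vertices of a regular simplex, with $\sum\xi_j=0$ and $\sum\xi_j\xi_j^{\mathsf T}=\rho\,\mathrm{Id}$. Then
$$Z=\frac1\rho\sum_{j=1}^\rho Z_j,\qquad Z_j=\binom1{u+F\xi_j}\binom1{v+F'\xi_j}^{\mathsf T}.$$
Apply the maps $u\mapsto u^0+\varepsilon u$ and $v\mapsto v^0+\varepsilon v$, where $u^0$ and $v^0$ represent uniform factors. They are changes of bases that preserve (9). For small $\varepsilon>0$, all the $G_r$ and $Z_j$ then represent positive factors, on an open set of parameters.

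*Step 4: the fit.* Take distinct vectors $c_r=\binom1{w_r}$ representing positive factors. We have
$$\sum_{r=1}^R\lambda_rG_r\otimes c_r=\frac{\lambda_1}{\rho\alpha_1}\sum_{j=1}^\rho Z_j\otimes c_1+\sum_{r=2}^RG_r\otimes\Big(\lambda_rc_r-\frac{\lambda_1\alpha_r}{\alpha_1}c_1\Big).$$
If $\lambda_1$ is small compared with the other weights, the right-hand side is a model with $R-1+\rho\le R+s$ classes.

Its first $\rho$ classes have third vector $c_1$, and their weight differs from $\lambda_1$. For $r\ge2$, the normalized third vector is close to $c_r$, so it equals no other $c_{r'}$, and the weight differs from $\lambda_r$. Hence every true class is lost. ∎

## 6. Random and balanced couplings

### 6.1. Scattered variables

The *pair graph* of $\mathcal T$ joins two variables when they lie in a common triplet. Let $\mathcal N(\ell)$ be the set of neighbors of $\ell$.

**Definition 6.1.** A set $\mathcal W$ of variables is *$s$-scattered* if the sets $\{\ell\}\cup\mathcal N(\ell)$, $\ell\in\mathcal W$, are disjoint, and the pair graph induced on $\mathcal U=\bigcup_{\ell\in\mathcal W}\mathcal N(\ell)$ has a proper coloring with $s$ colors.

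**Theorem 6.2.** *Let $R\ge2$, and let $\mathcal T$ have an $s$-scattered set $\mathcal W$ with $|\mathcal W|\ge R-1$. Then every $\eta$-separated model has an $s$-fit that loses all $R$ classes, and*
$$\mathrm{Err}_s(\theta)\ge1-R(R+s)e^{-c|\mathcal W|},$$
*where $c>0$ depends only on $\eta$, $s$ and the weights.*

The idea is that one extra class can imitate different true classes in different neighborhoods.

*Proof.* Assign to each $\ell\in\mathcal W$ a class $r(\ell)\in\{2,\dots,R\}$, using every value at least $|\mathcal W|/(2R)$ times. For $m\in\{\ell\}\cup\mathcal N(\ell)$, put $\delta^{(m)}=a^{(m)}_{r(\ell)}-a_1^{(m)}$. Let $j(m)\in[s]$ be the color of $m\in\mathcal U$, where the color $s$ is the most frequent one.

*Step 1: splitting class 1.* Define positive probabilities $\pi_0,\dots,\pi_s$ by $\eta\pi_j=\pi_0+\dots+\pi_{j-1}$ for $j\in[s]$. Define the weighted Helmert contrasts
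$$f_j(i)=\begin{cases}1&i<j,\\-\eta&i=j,\\0&i>j.\end{cases}$$
Each $f_j$ has mean zero under $\pi$, and $f_jf_k=f_j$ for $j<k$. So every nonempty product of distinct contrasts has mean zero.

Replace class 1 by subclasses $i=0,\dots,s$ of weights $\lambda_1\pi_i$. Their factors are $a_1^{(m)}+f_{j(m)}(i)\delta^{(m)}$ for $m\in\mathcal U$, and $a_1^{(m)}$ otherwise. These are probability vectors, by $\eta$-separation.

Within a triplet, the variables of $\mathcal U$ have distinct colors. Expanding the products therefore shows that no marginal of $\mathcal T$ changes. Moreover, subclass 0 now agrees with class $r(\ell)$ on $\mathcal N(\ell)$, for every $\ell\in\mathcal W$.

*Step 2: moving the other classes.* For each $\ell\in\mathcal W$, add $\frac\eta2\lambda_{r(\ell)}\delta^{(\ell)}$ to the $\ell$-th factor of subclass 0. Subtract $\frac\eta2\lambda_1\pi_0\delta^{(\ell)}$ from the $\ell$-th factor of class $r(\ell)$. Both factors remain convex combinations of true factors.

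In a triplet containing $\ell$, the other two variables lie in $\mathcal N(\ell)$, where these two classes agree. The weighted changes cancel, so the result is an $s$-fit.

*Step 3: distances.* On $\mathcal W$, no factor has moved by more than $\eta/2$. On all of $\mathcal W$, each new class is thus at distance at least $\eta/2$ from every true class other than the one it came from.

The new class $r\ge2$ is at distance at least $\gamma=\eta^2\lambda_1\pi_0/2$ from the true class $r$ on at least $|\mathcal W|/(2R)$ variables. Each subclass is at distance at least $\eta^2$ from class 1 on the variables of color $s$, of which there are at least $|\mathcal W|/s$. All classes are therefore lost, and Lemma 3.2 applies with $\Lambda=1$. ∎

### 6.2. Consequences for the two strategies

The *degree* of a variable is the number of triplets containing it. A coupling is *balanced* if its degrees differ by at most one [1]. They are then at most $\lceil3T/M\rceil$.

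**Proposition 6.3.**

1. *A coupling with degrees at most $d$ has a $2d$-scattered set of size at least $M/(2d+1)^3$. If every neighborhood induces a bipartite graph, this set is 2-scattered.*
2. *Let $\mathcal T$ consist of $T$ uniformly random triplets, with $M\log M\le T=o(M^{3/2})$. For each fixed $p$, with probability tending to one, $\mathcal T$ covers $[M]$ and $[p]$ is 2-scattered.*

*Proof.* In the first case, the pair graph has degrees at most $2d$. Choose greedily variables at mutual distance at least 4. Each choice excludes at most $(2d+1)^3$ variables. The closed neighborhoods are disjoint, no edge joins two of them, and each $\mathcal N(\ell)$ has at most $2d$ elements. The second statement is proved in Appendix A. ∎

**Corollary 6.4.** *Fix $R\ge2$, $\eta$ and the weights, and let $M\to\infty$. Uniformly over $\eta$-separated models:*

* *$\mathrm{Err}_{2d}\to1$ for all balanced couplings with $3T\le dM$, where $d$ is a fixed integer;*
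* *$\mathrm{Err}_2\to1$ for the "+1" coupling $\{m,m+1,m+2\}$, $m\in\mathbb Z/M$, of [1], whose neighborhoods are paths;*
* *$\mathrm{Err}_2\to1$ in probability for the random couplings of Proposition 6.3.*

These failures occur even when the true rank is identifiable. For example, if $R\le I$, Kruskal's theorem makes every connected coupling generically identifiable.

## 7. Conclusion

Identifiability at the true rank does not determine what happens at a slightly larger rank. With many variables and equal weights, the worst error of an exact fit with $s$ extra classes tends to $2s/R$ for a suitable Cartesian coupling, and no coupling does better. For sparse random couplings it tends to one already at $s=2$. For balanced couplings of bounded degree, the same happens for a bounded $s$. Using a small fixed set of variables in all triplets thus gives a protection that such balanced couplings lack.

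These results concern exact marginals and the worst global minimizer. They do not say which minimizer a given algorithm selects. Two questions remain open: the exact threshold when $N_3<R$, and the classification of the couplings that are stable under a single extra class.

## Appendix A. Technical proofs

*Proof of Lemma 4.3.* The first condition is generic because $q+2\le N_1$. Put $\rho=q+1$ and fix a support of size $t$, with $\rho<t\le R$. Let $A$ and $B$ collect the corresponding vectors. We must show that, generically, $A\operatorname{diag}(\alpha)B^{\mathsf T}$ has rank greater than $\rho$ for every $\alpha$ without zero entries.

If $t\le N_2$, then $B$ has independent columns and the rank is $\min(t,N_1)>\rho$. If $N_2<t<N_1+N_2-\rho$, Sylvester's inequality gives a rank of at least $N_1+N_2-t>\rho$.

In the remaining case, $N_2<t\le(N_1-\rho)(N_2-\rho)$. Fix $\alpha$ and a matrix $B$ of rank $N_2$. The linear map $A\mapsto A\operatorname{diag}(\alpha)B^{\mathsf T}$ is onto. So the matrices $A$ giving rank at most $\rho$ have codimension $(N_1-\rho)(N_2-\rho)\ge t$. Up to scale, $\alpha$ depends on only $t-1$ parameters. The bad pairs $(A,B)$ therefore lie in a proper algebraic subset. There are finitely many supports, which ends the proof. ∎

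*Proof of Proposition 6.3(2).* Some variable is uncovered with probability at most $M(1-3/M)^T\to0$.

Deleting triplets preserves scattered sets. We may therefore select each triplet independently with probability $\beta=2T/\binom M3=o(M^{-3/2})$, since at least $T$ triplets are then selected with high probability.

First reveal the triplets meeting $\mathcal W=[p]$. The expected number of those with at least two elements in $\mathcal W$ is $O(M\beta)=o(1)$. The expected number of pairs of them sharing a variable outside $\mathcal W$ is $O(M^3\beta^2)=o(1)$. So, with high probability, the closed neighborhoods are disjoint and these triplets induce a matching on $\mathcal U$.

The size $u=|\mathcal U|$ has mean $O(M^2\beta)$. By Markov's inequality, $uM\beta$ and $u^3\beta$ tend to zero in probability.

Now reveal the other triplets. With high probability, none lies inside $\mathcal U$. Each pair in $\mathcal U$ is joined through a third variable outside $\mathcal U\cup\mathcal W$ with probability at most $M\beta$, independently of the other pairs.

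There are at most $(2u)^k$ possible cycles made of $k\ge1$ such edges and of matching edges. Indeed, it suffices to choose the starting point of each of the $k$ edges, and then its endpoint is either the next starting point or the partner of that point in the matching. The conditional expected number of cycles is thus at most $\sum_{k\ge1}(2uM\beta)^k=o(1)$. With high probability, the graph on $\mathcal U$ is a forest, and so it is 2-colorable. ∎
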